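# One-Class Clustering Is Approximable Only for Bregman Divergences of Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-class clustering asks for the $s$ points of a dataset that lie closest to a common center. We determine which decomposable Bregman divergences allow this problem to be approximated in high dimension. If $D(x,y)/D(y,x)$ is bounded, trying each data point as the center gives a constant ratio, and an approximation scheme exists. Our main result is the converse. For every other such divergence, no polynomial-time algorithm achieves any constant ratio, unless quadratic equations over $\mathbb F_2$ can be solved in subexponential time. This holds for both the average and the maximum cost, even if the returned cluster may be smaller by a constant factor. It covers the Kullback–Leibler (KL), Itakura–Saito and logistic divergences. For KL we also exclude a ratio of $(\log n)^c$.

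## 1. Introduction

In gene-expression analysis and document retrieval, the useful part of a dataset is often one small, tight group. Crammer and Chechik (2004) modeled such a group as a Bregman ball and sought it by local search. Gupta and Ghosh (2005) added a global search, HOCC, which tries every data point as the center. They proved a ratio of $1+u/l$ for the average cost when the generator satisfies $l\le\phi''\le u$, and noted the difficulty of a general guarantee for the maximum cost. The ratio $u/l$ is infinite for KL and for most other standard non-Euclidean divergences. This leaves open which divergences admit a global guarantee by any efficient method.

Later work gave approximation schemes in the Euclidean case (Shenmaier, 2012; 2015), where a radius ratio of $1+d^{-\varepsilon}$ is NP-hard (Gao et al., 2025). For partitioning into several clusters, there are schemes under bounded curvature (Ackermann et al., 2008), a logarithmic approximation for KL (Chaudhuri & McGregor, 2008), and hardness results for fixed constant ratios (Ackermann et al., 2011; Cicalese & Laber, 2018). Asymmetry also causes lower bounds for near-neighbor data structures (Abdullah & Venkatasubramanian, 2015). We know of no earlier result that excludes constant ratios for one-class clustering under KL.

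We classify all decomposable Bregman divergences under a worst-case hardness hypothesis. One consequence is that **HOCC has a constant ratio whenever any polynomial-time algorithm does.**

The obstacle to proving hardness is familiar from Densest $k$-Subgraph: a cluster need not respect the structure that a reduction intends. Hardness for that problem has been obtained by counting and subsampling partial assignments (Manurangsi, 2017; Chalermsook et al., 2017), and from average-case hypotheses (Manurangsi et al., 2021). Here we need a gap between $K$ and $K^C$ labels that survives even when many of a point's labels are ignored. We obtain it from symplectic geometry and the polynomial Freiman–Ruzsa theorem.

Section 2 defines the costs and states the classification. Section 3 gives the algorithms, which are the easier half, and Section 4 proves hardness. Section 5 treats growing ratios for KL.

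## 2. Cost Function

Let $\phi$ be differentiable and strictly convex on an open convex set $\Omega\subseteq\mathbb R^b$, and put
$$D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
Extend $D$ to $\Omega^d$ by summing over the $d$ coordinates. The generator $\phi$ is fixed. The input is a set $Z$ of $n$ points of $\Omega^d$, with $d$ unrestricted. A cluster $G\subseteq Z$ with center $c$ has the two costs
$$Q_{AD}(G,c)=\frac1{|G|}\sum_{p\in G}D(p,c),\qquad Q_{MD}(G,c)=\max_{p\in G}D(p,c).$$

**Definition 1.** *An algorithm has ratio $\alpha$ if, given $s$, it returns a cluster of size $s$ whose cost is at most $\alpha$ times the minimum.*

**Definition 2.** *An algorithm has relaxed ratio $\alpha$ if, given $s$ and $q_{max}$ such that some cluster of size $s$ costs at most $q_{max}$, it returns a cluster of size at least $s/\alpha$ and cost at most $\alpha q_{max}$.*

Hardness in the second sense applies both to minimizing cost at fixed size and to maximizing size at fixed cost.

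**Lemma 2.1** (Banerjee et al., 2005). *If $X$ is finitely supported with mean $\mu$, then $\mathbb E D(X,c)=\mathbb E D(X,\mu)+D(\mu,c)$.*

**Asymmetry:** Define $\kappa=\sup_{x\ne y}D(x,y)/D(y,x)$. Its value is the same on $\Omega$ and on $\Omega^d$.

*Table 1. Asymmetry of common divergences.*

| Divergence | $\kappa$ | Reason |
|---|---|---|
| Squared Euclidean, Mahalanobis | $1$ | symmetric |
| $l\le\phi''\le u$ | $\le u/l$ | Taylor's formula |
| $\phi=\lvert x\rvert^p$, $p>1$ | finite | homogeneity and compactness |
| KL, Itakura–Saito, logistic | $\infty$ | $x=1/2$, $y\to0$ |
| $\phi=e^x$ | $\infty$ | $y=0$, $x\to-\infty$ |

**Hypothesis MQ:** *For some $\delta>0$, no randomized algorithm decides in time $O(2^{\delta N})$ whether a system of quadratic equations in $N$ variables over $\mathbb F_2$ has a solution.*

This is the worst-case form of the problem underlying multivariate cryptography. The best bound we know is $O(2^{0.6943N})$ (Dinur, 2021). The hypothesis allows dense systems. We use neither ETH nor Gap-ETH, which have recently been reported refuted (see arXiv:2612.22155).

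**Theorem 2.2.** *The following hold for each of $Q_{AD}$ and $Q_{MD}$.*

*(a) If $\kappa<\infty$, HOCC has a ratio depending only on $\kappa$. For each $\varepsilon>0$, ratio $1+\varepsilon$ is achievable in polynomial time, given evaluations of $D$.*

*(b) If $\kappa=\infty$ and Hypothesis MQ holds, no randomized polynomial-time algorithm has a constant relaxed ratio. This remains true if the running time may be multiplied by an arbitrary function of $s$.*

## 3. Algorithms

For a given center, the best cluster consists of the $s$ nearest points. It therefore suffices to list good centers. We list the means of all multisets of $2^j$ data points, following Inaba et al. (1994). HOCC is the case $j=0$.

Write $p_\theta=c+\theta(p-c)$ and $g(\theta)=D(p_\theta,c)$ for $0\le\theta\le1$. Differentiation gives
$$\theta g'(\theta)-g(\theta)=D(c,p_\theta).\tag{1}$$
The next lemma is related to the engulfing property of convex functions (Forzani & Maldonado, 2002).

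**Lemma 3.1.** *Let $\kappa<\infty$ and $A=\kappa2^{1+\kappa}$. For all $p,c,\mu$ and $0<\theta\le1$,*
$$D(p,c)\le A\,D(c,p_{1/2})\le A\big(D(p,\mu)+D(c,\mu)\big),\tag{2}$$
$$D(p,c)\le(1+A\theta^{1/\kappa})D(p,\mu)+(\kappa+A/\theta)D(c,\mu).\tag{3}$$

*Proof.* By (1), $\theta g'/g\in[1+1/\kappa,1+\kappa]$. Hence $\theta^{1+\kappa}\le g(\theta)/g(1)\le\theta^{1+1/\kappa}$. Taking $\theta=1/2$ and reversing the arguments gives the first inequality of (2). Lemma 2.1 gives the second.

For (3), write $D(p,c)=D(p,\mu)+D(\mu,c)+\chi$, where $\chi=\langle p-\mu,\nabla\phi(\mu)-\nabla\phi(c)\rangle$. The same identity for $p'=\mu+\theta(p-\mu)$ gives
$$\theta\chi\le D(p',c)\le A\big(\theta^{1+1/\kappa}D(p,\mu)+D(c,\mu)\big).\qquad\square$$

*Proof of Theorem 2.2(a).* Let $G$ be optimal. For $Q_{AD}$, averaging Lemma 2.1 over centers $c\in G$ shows that HOCC has ratio $1+\kappa$. For $Q_{MD}$, (2) gives ratio $2A$.

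For a random point $X$ of $G$ with mean $\mu$, put $J=\mathbb ED(X,\mu)$. For $Q_{AD}$, take $X$ uniform. For $Q_{MD}$, choose its law to maximize $J$. First-order optimality then gives $D(p,\mu)\le J$ for all $p\in G$. In both cases, by Lemma 2.1, $\mu$ is an optimal center and $J$ is the optimal cost.

If $X'$ is an independent copy of $X$, Lemma 2.1 and (2) give
$$\mathbb ED\big(\tfrac{X+X'}2,\mu\big)\le J-\mathbb ED(X,X')/A\le(1-1/A)J.$$
By iteration, some mean $c$ of $2^j$ points has $D(c,\mu)\le(1-1/A)^jJ$. Apply (3), choosing $\theta$ small and then $j$ large in terms of $\kappa$ and $\varepsilon$. $\square$

## 4. Hardness

We first reduce quadratic equations to a combinatorial problem that does not involve $\phi$.

A *table* is an array of labels with one column of type 1, one column of type 2, and $2^h$ columns of type 3. Suppose each column is given a list of labels. A row is *captured* if its labels are listed in the first two columns and in more than half of the type-3 columns.

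**Theorem 4.1.** *For every integer $C\ge2$ there is $h=O(C^9)$ with the following property. For each integer $m\ge h$ there are integers $s,K_1,K_2,K_3$ between $2$ and $2^{m^{O(1)}}$, depending only on $C$ and $m$. A randomized algorithm turns any quadratic system in $N\ge m^{c_1}$ variables into a table in time $2^{O(hN/m)}$, where $c_1$ is an absolute constant. With probability at least $0.9$:*

- *If the system is solvable, some $s$ rows use at most $K_j$ labels in each column of type $j$.*
- *Otherwise, any lists with at most $K_j^C$ labels per column of type $j$ capture at most $s/(2C)$ rows.*

Section 4.1 deduces Theorem 2.2(b) from this. Sections 4.2–4.4 prove Theorem 4.1.

### 4.1. From Tables to Clusters

Fix distinct $p,c\in\Omega$. Encode a column using one coordinate per label. A row has value $p$ at its own label and value $c$ elsewhere.

Put $\psi(\theta)=g(\theta)/\theta$ and $f(\theta)=\psi(1)-\psi(\theta)$. The function $\psi$ is strictly increasing and tends to $0$ at $0$. Lemma 2.1 gives two facts.

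**(E1)** If the labels have frequencies $\theta_i$ in $G$, the column contributes at least $\sum_i\theta_if(\theta_i)$ to $Q_{AD}$, for any center.

**(E2)** Let the center equal $p_{1/K}$ on $K$ labels and $c$ elsewhere. The column then contributes exactly $f(1/K)$ for every row using one of those labels.

**Lemma 4.2.** *If $\kappa=\infty$, then for all integers $C,K\ge2$ there are rational $p,c$ with $f(1/K)\le(3/C)f(K^{-C})$.*

*Proof.* By continuity, choose rational $p,c$ with $D(p,c)\ge2K^CD(c,p)$. The tangent to $g$ at $1$, together with (1), gives $\psi(\theta)\ge\psi(1)-D(c,p)/\theta$. Thus $\psi(K^{-C})\ge\psi(1)/2$.

Write $\psi_i=\psi(K^{-i})$. Suppose that $\psi_i-\psi_{i+1}>(3/C)(\psi_i-\psi_{i+C})$ for every $i\ge0$. Summing over $i$ gives
$$\psi_0\ge\frac3C\sum_{i<C}\psi_i\ge\frac32\psi_0,$$
which is impossible. Choose an $i$ at which the inequality fails and replace $p$ by $p_{K^{-i}}$. This replaces $\psi(\theta)$ by $K^{-i}\psi(K^{-i}\theta)$, which proves the claim. $\square$

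*Proof of Theorem 2.2(b).* Suppose an algorithm has relaxed ratio $\alpha$. Fix $C>72\alpha$ and $m\ge h$, and build the table. Encode the columns of type $j$ using Lemma 4.2 for $K_j$, with resulting function $f_j$. Add unused labels if a column has fewer than $K_j$.

Repeat all the columns of each type equally often, so that the sum of $f_j(K_j^{-C})$ over the columns of type $j$ lies in $[u,2u]$ for a common $u>0$. The pairs $p,c$ and the repetition counts do not depend on $N$.

If the system is solvable, (E2) gives $s$ points with $Q_{AD}\le Q_{MD}\le18u/C$. Run the algorithm with a rational $q_{max}$ just above this value. It returns $G$ with $|G|\ge s/C$ and $Q_{AD}<u/4$.

In each column of type $j$, list the labels whose frequency in $G$ is at least $K_j^{-C}$. Let $\nu_j$ be the fraction of type-$j$ entries of $G$ that are unlisted. By (E1), $u(\nu_1+\nu_2+\nu_3)<u/4$. The uncaptured fraction of $G$ is at most $\nu_1+\nu_2+2\nu_3<1/2$. So these lists capture more than $s/(2C)$ rows, which cannot happen for an unsolvable system.

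Counting captured rows therefore decides solvability. Since $s$ is constant, the total time is $2^{O(hN/m)}$. As $h$ does not depend on $m$, a large $m$ contradicts Hypothesis MQ. $\square$

### 4.2. Global Structure: Isotropic Tuples

Each row will contain $h$ pairwise orthogonal vectors. We show that short lists force nearly all such tuples into a few subspaces. Each subspace will then act as one assignment to the variables.

**Parameters:** With $c_0$ a large absolute integer, set
$$r=m^4,\quad k=2^{10}C^2r,\quad B=4Ck,\quad h=c_0(B/r)^3,\quad t=k^7,\quad R=10hr.$$
Note that $h$ depends only on $C$. Pad the system so that $t^{10}$ divides $N$, and put $\lambda=8N/m^2$ and $q=2^\lambda$.

On $\mathbb F_q^{2m}$, use the symplectic form $\beta((a,y),(a',y'))=\langle a,y'\rangle-\langle y,a'\rangle$. A set is *isotropic* if $\beta$ vanishes on all its pairs. A *Lagrangian* is an isotropic $\mathbb F_q$-subspace of dimension $m$. Every isotropic set lies in a Lagrangian, every Lagrangian equals its orthogonal complement, and there are at most $q^{2m^2}$ Lagrangians. The symbol $\dim$ always means dimension over $\mathbb F_2$.

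We use a theorem of Dvir and Lovett (2012). Suppose a matrix $(a_{ij})$ with $m-1$ rows has all its maximal minors nonzero, and $d_1>d_2>\dots\ge1$. Then, over the algebraic closure, the equations $\sum_ja_{ij}v_j^{d_j}=0$ have at most $d_1^{m-1}$ solutions on any affine subspace of dimension $m-1$.

Take a Vandermonde matrix and $d_j=2^{2m-j}$. The solutions in $\mathbb F_q^{2m}$ form an $\mathbb F_2$-subspace $Y_1$ of codimension at most $(m-1)\lambda$. Choose
$$P(v)=\sum_{j\le2m}\ \sum_{0\le i<r}c_{ij}v_j^{2^i}$$
with independent uniform coefficients in $\mathbb F_q$. Fix an $\mathbb F_2$-subspace $X_0\subset\mathbb F_q$ of dimension $k$, identified additively with $\mathbb F_{2^k}$. Define
$$Y=\{v\in Y_1:P(v)\in X_0\},\qquad x=P|_Y:Y\to\mathbb F_{2^k}.$$

**Lemma 4.3.** *With probability at least $0.98$:*

*(a) Every affine $\mathbb F_q$-subspace of dimension less than $m$ contains at most $2^{2m^2}$ points of $Y_1$.*

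*(b) For every Lagrangian $L$, we have $\dim(L\cap Y)\ge k$ and $\dim(L\cap\ker x)\le2r$. In particular, $\dim(L\cap Y)\le k+2r$.*

*(c) Every $\mathbb F_2$-subspace $U\subseteq Y$ with $\dim U\ge r$ and $\dim\operatorname{span}_{\mathbb F_2}\beta(U,U)\le r/2$ is isotropic.*

*Proof.* Part (a) is the cited theorem.

We claim that $P$ takes independent uniform values on any $r$ vectors $u_1,\dots,u_r$ that are independent over $\mathbb F_2$. Let $V_l\subseteq\mathbb F_q^r$ be spanned over $\mathbb F_q$ by the vectors $(u_{1j}^{2^i},\dots,u_{rj}^{2^i})$ with $j\le2m$ and $i<l$. If $V_{l+1}=V_l$, then $V_l$ is stable under coordinatewise squaring, so its reduced echelon basis has entries in $\mathbb F_2$. If $V_l$ were proper, a nonzero binary vector would annihilate it, contradicting independence. Hence the chain grows strictly until it is full,and $V_r=\mathbb F_q^r$. This proves the claim.

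(b) The lower bound holds because $Y$ has codimension at most $m\lambda-k$.

Over the algebraic closure, the equations of $Y_1$ cut out an algebraic subgroup $\mathcal G$ of the span of $L$. By the cited theorem, $\mathcal G$ has algebraic dimension at most one. By Bézout's inequality, it has degree at most $2^{2m^2}$, and so at most that many components. If $P$ has finite kernel on $\mathcal G$, Bézout's inequality bounds that kernel by $2^{2m^2+r}\le2^{2r}$.

Otherwise $P$ vanishes on the identity component of $\mathcal G$, and so $\dim P(L\cap Y_1)\le2m^2$. Since $\dim(L\cap Y_1)\ge\lambda\ge r$, the claim bounds the probability of this by $q^{2m^2}(2^{2m^2}/q)^r$. The sum over all $L$ is below $0.01$.

(c) It suffices to treat $\dim U=r$, since any two vectors of a larger $U$ lie in such a subspace. We count the non-isotropic $U\subseteq Y_1$ with $\beta(U,U)$ inside some $\mathbb F_2$-subspace $E$ of dimension at most $r/2$.

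Choose $2m$ vectors of $U$, with repetition, that span its $\mathbb F_q$-span $S$. There are at most $q^{4m^2}$ choices of these vectors and $q^{r/2}$ choices of $E$. The radical $S\cap S^\perp$ has $\mathbb F_q$-dimension less than $m$: otherwise it would be a Lagrangian containing $S$.

Each basis vector of $U$ has at most $|E|^{2m}\le2^{mr}$ possible lists of products with the chosen vectors. Each list determines a coset of the radical, to which (a) applies. Each $U$ lies in $Y$ with probability $(2^k/q)^r$. The expected number of counterexamples is therefore at most
$$q^{4m^2-r/2}\,2^{r(mr+2m^2+k)}<0.01.\qquad\square$$

Fix $Y$ with these properties. Let $H$ denote entropy in bits and $I$ mutual information. Define $\rho[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$, where the sum uses independent copies. We need three results about finite $\mathbb F_2$-spaces.

**(F1) Entropic Balog–Szemerédi–Gowers lemma** (Gowers et al., 2025, Lemma A.2). For jointly distributed $X,X'$ with sum $S$,
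$$\mathbb E_z\,\rho[(X\mid S=z);(X'\mid S=z)]\le3I(X;X')+2H(S)-H(X)-H(X').$$

**(F2) Polynomial Freiman–Ruzsa theorem** (Gowers et al., 2025, Theorem 1.8). Some subspace $U$ satisfies $\rho[X;\mathrm{unif}(U)]\le6\rho[X;X]$.

**(F3) Slice rank is linear in analytic rank** (Adiprasito et al., 2021; Lampert, 2024; see also Cohen & Moshkovitz, 2021). Suppose a bilinear map on $U\times U$ vanishes on at least a $2^{-a}$ fraction of pairs. Then its trilinear form has slice rank $O(a+1)$. Consequently, there is a subspace $U'$ of codimension $O(a+1)$ such that the values on $U'\times U'$ span $O(a+1)$ dimensions.

**Lemma 4.4.** *There is an absolute $c_2>0$ with the following property. Let $X,X'\in Y$ have the same law, with $\beta(X,X')=0$ always. If $\xi=\rho[X;X]+I(X;X')\le c_2r$, then $H(X\bmod L)\le2r$ for some Lagrangian $L$.*

*Proof.* Take $U\subseteq Y$ from (F2), and let bars denote reduction modulo $U$. Then
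$$\Delta:=H(\bar X)+\tfrac12\big(\dim U-H(X)\big)=\rho[X;\mathrm{unif}(U)]\le6\xi.$$
Since $H(X)\le H(\bar X)+\dim U$, we have $H(\bar X)\le2\Delta$. Also,
$$H(X,X'\mid\bar X,\bar X')\ge2H(X)-I(X;X')-2H(\bar X)\ge2\dim U-25\xi.$$
So $\beta$ vanishes on at least a $2^{-25\xi}$ fraction of some product of two cosets of $U$. An affine map has no more zeros than its linear part. Applying this in each argument gives the same bound on $U\times U$.

For small $c_2$, (F3) now gives $U'\subseteq U$ with $H(X\bmod U')\le r$ and $\dim\operatorname{span}\beta(U',U')\le r/2$. Here we use that $r\ge c_0$ is large. If $\dim U'<r$, then $H(X)\le2r$ and any $L$ works. Otherwise $U'$ lies in a Lagrangian by Lemma 4.3(c). $\square$

**Proposition 4.5.** *Let $\Lambda\subseteq Y$ have at most $2^B$ elements. Consider the isotropic $h$-tuples whose $\mathbb F_2$-span lies in $\Lambda$. There is a family of at most $2^{5hr}$ Lagrangians such that all but $2^{5hr}$ of these tuples lie in a member of the family.*

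*Proof.* Let $\mathcal F$ be a $GL_h(\mathbb F_2)$-invariant set of more than $2^{5hr}$ such tuples. We show that some Lagrangian contains at least a $2^{-4hr}$ fraction of $\mathcal F$. This suffices. Removing the tuples inside a Lagrangian preserves invariance, and there are initially at most $2^{hB}$ tuples. So at most $hB2^{4hr}\le2^{5hr}$ removals are needed.

Let $(v_1,\dots,v_h)$ be uniform on $\mathcal F$. We reduce correlations by conditioning, as in Barak et al. (2011). The entropies $H_j=H(v_{j+1}\mid v_1,\dots,v_j)$ are nonincreasing and at most $B$. Put $T=\lceil6B^2/(c_2r^2)\rceil$. For large $c_0$, we have $T+2\le h$ and $TB\le hr$. Choose $j<T$ with $H_j-H_{j+2}\le2B/T$, and let $W=(v_1,\dots,v_{j+1})$.

Given $W$, all later vectors have the same law. Let $\xi(W)$ be the quantity of Lemma 4.4 for $(v_{j+2},v_{j+3})$ given $W$. Its mutual information term has mean $H_{j+1}-H_{j+2}$.

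For its other term, condition on $v_1,\dots,v_j$ and apply (F1) to $v_{j+2}$ and $v_{j+1}+v_{j+2}$. By invariance, this pair has the law of $(v_{j+1},v_{j+2})$, and its sum has the same law as each member. Given the sum, the two members are translates of each other. Hence the $\rho$ term has mean at most $3(H_j-H_{j+1})$, and $\mathbb E\xi(W)\le6B/T$.

When $\xi(W)\le c_2r$, take $L_W$ from Lemma 4.4. Otherwise take any Lagrangian. By Markov's inequality, for every $i$,
$$H(v_i\bmod L_W\mid W)\le2r+B\cdot\frac{6B}{c_2rT}\le3r.$$
Thus $W$ and all $h$ cosets together have entropy at most $TB+3hr\le4hr$. Some value of these data is shared by at least $2^{-4hr}|\mathcal F|>2^{hr}$ tuples.

Suppose that one of its cosets, say the $i$th, is nonzero. There are at most $2^B$ choices of $v_i$, and for each, $\beta(v_i,\cdot)$ is nonzero on $L_W$. Every other vector of the tuple is then confined to an affine $\mathbb F_q$-subspace of dimension $m-1$. Lemma 4.3(a) allows at most $2^{B+2m^2h}\le2^{hr}$ tuples, a contradiction. So all these tuples lie in $L_W$. $\square$

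### 4.3. Local Tests

We now store an assignment in a Lagrangian and test it with short messages. The tests adapt two known ideas: the block protocol of Aaronson and Wigderson (2009), and the testing of interleaved codewords by random combinations (Ames et al., 2017).

**Storing an assignment:** A *codeword* is a map $y\mapsto\sum_{0\le i<k/2}a_iy^{2^i}$ on $\mathbb F_{2^k}$ (Gabidulin, 1985). It is $\mathbb F_2$-linear and is described by $k^2/2$ bits. By counting roots, two codewords that agree on a subspace of dimension $k/2$ are equal.

Regard an assignment $w\in\mathbb F_2^N$ as $\ell=2N/k^2$ codewords, and hence as a map $w:\mathbb F_{2^k}\to\mathbb F_{2^k}^{\ell}$. Choose a uniformly random $\mathbb F_2$-linear map $\pi:Y\to\mathbb F_{2^k}^{\ell}$.

**Lemma 4.6.** *For each fixed $w$, with probability at least $0.99$ there is an isotropic subspace $U\subseteq Y$ of dimension $k$ on which $\pi=w\circ x$.*

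*Proof.* The graph of a symmetric $m\times m$ matrix $M$ over $\mathbb F_q$ is a Lagrangian. By Lemma 4.3(b), we can fix a $k$-dimensional subspace $U_M$ of its intersection with $Y$. There are at least $q^{m^2/2}=2^{4N}$ such matrices. Values of $\pi$ have $2N/k$ bits, so each $U_M$ succeeds with probability $2^{-2N}$.

If $M-M'$ is nonsingular, the two events are independent. At most an $m/q$ fraction of the differences are singular. For $M\ne M'$, Lemma 4.3(a) gives $\dim(U_M\cap U_{M'})\le2m^2$. The joint probability then exceeds the product by a factor of at most $2^{4m^2N/k}\le\sqrt q$.

The number of successes therefore has variance at most $2^{-2N}+m/\sqrt q$ times its squared mean. Chebyshev's inequality finishes the proof. $\square$

**First message:** Since $z^2=z$ in $\mathbb F_2$, each equation can be written $w^{\mathsf T}Mw=\eta$. Split $w$ into $t$ equal blocks $w_1,\dots,w_t$, and split $M$ into corresponding blocks $M_{ij}$. Put $e=N/t^5$.

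For each of $2^R$ seeds $\sigma$, draw $e$ random linear combinations of the equations. A first message $\Gamma$ consists of bits $\Gamma^M_{iji'j'}$ for each of these equations and all $i,j,i',j'\le t$. It is *correct for $w$* if
$$\Gamma^M_{iji'j'}=w_{i'}^{\mathsf T}M_{ij}w_{j'}$$
throughout. Its length is $N/t$.

**Second message:** For each of $2^{CR}$ seeds $\tau$, draw $5CR$ random pairs $z,z'\in\mathbb F_2^t$. Form a binary matrix $A_\tau$ with $\ell$ columns, whose first $e$ rows are uniformly random. Thus $A_\tau w$ is a list of codewords.

Add rows so that $A_\tau w$ determines $\sum_iz_iw_i$ and $\sum_iz_i'w_i$ for all these pairs, by fixed linear formulas. Any linear functional of $w$ needs at most $k^2/2$ rows, one for each bit position in a codeword.

A second message $\Theta$ has one codeword for each row of $A_\tau$. Since $CR\le k^2$, its length is at most $k^2e+3k^6N/t\le4N/k$.

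**Bad seeds:** For a Lagrangian $L$, call $\tau$ *bad for $L$* if there is a subspace $V\subseteq L\cap Y$ with the following property. On $V$, each of the first $e$ components of $A_\tau\pi$ is a codeword composed with $x$, but some component of $\pi$ is not.

**Lemma 4.7.** *With probability at least $0.99$:*

*(a) Each non-solution $w$ satisfies all the equations of at most $t^6$ seeds $\sigma$.*

*(b) For each nonzero $\Delta\in\mathbb F_2^{t\times t}$, at most $t^6$ seeds $\tau$ have $z^{\mathsf T}\Delta z'=0$ for all their pairs.*

*(c) For each $L$, at most $t^6$ seeds are bad.*

*Proof.* In (a), one seed has the property with probability $2^{-e}$. In (b), the probability is at most $(3/4)^{5CR}\le2^{-2CR}$.

In (c), there are at most $2^{4k^2}$ subspaces $V$. On a fixed $V$, the codewords composed with $x$ form a linear space of maps. If some component of $\pi$ lies outside this space, a random combination lies inside with probability at most $1/2$. So a seed is bad with probability at most $2^{4k^2-e}$.

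The seeds are independent, and $e\ge2(CR+4k^2)$. Union bounds over the objects $w$, $\Delta$, $L$ and over sets of $t^6$ seeds give a total failure probability of at most
$$2^{N-et^6/2}+2^{t^2-CRt^6}+2^{16N-et^6/2}<0.01.\qquad\square$$

### 4.4. Combining the Global and Local Arguments

The table has one row for each $(\sigma,\Gamma,\tau,\Theta,v_1,\dots,v_h)$, with $v_i\in Y$, that passes four tests.

1. For each equation $(M,\eta)$ of $\sigma$, we have $\sum_{i,j}\Gamma^M_{ijij}=\eta$.
2. For each pair $z,z'$ of $\tau$, let $y,y'$ be the two block combinations read from $\Theta$. For all $M,i,j$, we have $y^{\mathsf T}M_{ij}y'=\sum_{i',j'}z_{i'}z'_{j'}\Gamma^M_{iji'j'}$.
3. The tuple $(v_1,\dots,v_h)$ is isotropic.
4. For each $i$, we have $A_\tau\pi(v_i)=\Theta(x(v_i))$.

The type-1 label is $(\sigma,\Gamma)$, and the type-2 label is $(\sigma,\Gamma,\tau,\Theta)$. The type-3 columns are indexed by $a\in\mathbb F_2^h$ and have labels $\sum_ia_iv_i$. Set
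$$K_1=2^R,\qquad K_2=2^{(C+1)R},\qquad K_3=2^k,\qquad s=2^{(C+1)R+hk}.$$
Since $|Y|\le2^{16N/m}$, enumeration builds the table in time $2^{O(hN/m)}$.

*Proof of Theorem 4.1.* Assume the conclusions of Lemmas 4.3 and 4.7.

**Solvable case.** Take a solution $w$ and a subspace $U$ from Lemma 4.6. Use all seeds $\sigma,\tau$, the correct $\Gamma$, the message $\Theta=A_\tau w$, and all tuples in $U^h$. These $s$ rows pass the tests and use the required numbers of labels.

**Unsolvable case.** Fix the lists. Let $\Lambda_0$ be the union of the type-3 lists, and put $\Lambda=\Lambda_0+\Lambda_0$. Then $|\Lambda|\le2^{2(h+Ck)}\le2^B$. Any subset containing more than half of $\mathbb F_2^h$ has full sumset. Hence the tuple of every captured row has its span in $\Lambda$. Apply Proposition 4.5.

The type-2 list has at most $2^{C(C+1)R}\le2^{hk/50}$ entries. The exceptional tuples of the proposition therefore account for at most $2^{5hr+hk/50}\le2^{hk}$ captured rows.

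Fix a Lagrangian $L$ in the family. For a listed $(\sigma,\Gamma,\tau,\Theta)$ passing Tests 1 and 2, let $V$ be the subspace of $L\cap Y$ that passes Test 4. Call $V$ *large* if $\dim V\ge7k/8$. Summed over all $L$, the cases where $V$ is not large account for at most
$$2^{5hr+hk/50+7hk/8}\le2^{hk}$$
captured rows.

By Lemma 4.3(b), any two large subspaces $V,V'$ of $L\cap Y$ satisfy
$$\dim x(V\cap V')\ge3k/4-4r\ge k/2.\tag{4}$$
So for each $\tau$, at most one $\Theta$ has a large $V$. It remains to count the triples $(\sigma,\Gamma,\tau)$ that occur with a large $V$.

*The seed $\tau$ is bad for $L$.* There are at most $2^{CR}$ listed pairs $(\sigma,\Gamma)$, and so at most $t^62^{CR}$ such triples.

For every other triple, $\pi=w\circ x$ on $V$ for some assignment $w$. By (4), this $w$ depends only on $L$, and $\Theta=A_\tau w$. Two cases remain.

*The message $\Gamma$ is incorrect for $w$.* For each listed $(\sigma,\Gamma)$, fix $M,i,j$ whose error matrix, indexed by $i',j'$, is nonzero. Test 2 and Lemma 4.7(b) leave at most $t^6$ seeds $\tau$. This gives at most $t^62^{CR}$ triples.

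*The message $\Gamma$ is correct for $w$.* By Test 1, $w$ satisfies the equations of $\sigma$. Lemma 4.7(a) leaves at most $t^6$ seeds $\sigma$, each of which determines $\Gamma$. Again there are at most $t^62^{CR}$ triples.

Each triple has at most $2^{h(k+2r)}$ tuples in $L\cap Y$. The total number of captured rows is therefore at most
$$2\cdot2^{hk}+2^{5hr}\cdot3t^62^{CR}\cdot2^{h(k+2r)}\le(2+3t^6)2^{-3hr}s\le\frac s{2C}.\qquad\square$$

## 5. Extension to Growing Ratios for KL Divergence

For KL, the encoding is explicit, so $C$ and $m$ may grow with $N$. This gives a larger gap under a weaker hypothesis. We use the usual convention that terms with a zero numerator vanish.

**Theorem 5.1.** *There are absolute constants $c,\delta>0$ such that the following holds. Suppose one-class clustering of $n$ probability vectors under KL has a polynomial-time algorithm with relaxed ratio $(\log n)^c$, for either cost. Then quadratic systems over $\mathbb F_2$ can be decided in randomized time $2^{O(N^{1-\delta})}$.*

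*Proof.* In Section 4.1, take $\phi(y)=y\ln y$ and encode each label by its $0/1$ indicator vector. Then $f(\theta)=\ln(1/\theta)$, so $f(1/K)=f(K^{-C})/C$ for every $K$. The repetition counts are at most $2^hm^{O(1)}$. All the encoded vectors have the same coordinate sum. Dividing by it gives probability vectors and scales all costs equally.

Take $m=\lfloor N^{1/c_1}\rfloor$, and choose $C=\Theta(m^{1/18})$ so that $h\le\sqrt m$. The instance has size $2^{O(N/\sqrt m)}$, so $\log n\le N$ for large $N$. For small $c$, we have $C>72(\log n)^c$. The proof of Theorem 2.2(b) now applies. $\square$

A polylogarithmic ratio is the right order for $Q_{AD}$. Within a cluster of size $s$, the KL cost and the variance of the coordinatewise square roots differ by a factor of $O(\log s)$; this is the Hellinger comparison used by Chaudhuri and McGregor (2008). Running HOCC on the square roots therefore has ratio $O(\log s)$.

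## 6. Concluding Remarks

Under Hypothesis MQ, a decomposable Bregman divergence admits either an approximation scheme or no constant ratio at all. Asymmetry decides between the two. Curvature does not: $|x|^3$ and $x\ln x$ both have an infinite curvature ratio, but they fall on opposite sides.

The lower bounds are conditional, and we have not proved them from $\mathrm P\ne\mathrm{NP}$. The cluster size in Theorem 2.2(b) is constant, so $\mathrm{FPT}\ne\mathrm W[1]$ is a natural weaker assumption to aim for. The correct power of $\log n$ for KL also remains open.
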